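# A Few Combinations Are as Good as All of Them: Removing and Detecting Reasoning Shortcuts for Arbitrary Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuro-symbolic (NeSy) predictor can fit its labels while misreading the concepts it reasons about. Disentangled concept extractors are a leading defense against such *reasoning shortcuts*, but they can fail when the training data omit some of the exponentially many concept combinations. We prove that exhaustive data are never needed. For every prior knowledge, deterministic or probabilistic, over $k$ concepts with $m$ values, some set of at most $\frac32km(m-1)$ combinations leaves a disentangled predictor with exactly the same optima as all $m^k$ of them. This is optimal up to a constant factor. The result is stable: the error on a polynomial-size set controls the error on every unseen combination, with constants independent of the knowledge. Without disentanglement, exponentially many combinations can be necessary even if each learned concept sees just two true ones. Finally, for deterministic knowledge and inputs made of recombinable parts, our sets certify the concepts of any extractor, up to symmetries of the knowledge, without concept annotations.

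## 1 Introduction

NeSy predictors extract discrete *concepts* from an input and infer labels from them using *prior knowledge* [2, 3]. Their main attraction is *systematic generalization*: a model that has learned the concepts should handle combinations of them that it has never seen.

Marconato et al. [1] showed that this can fail, because the training objective may have optima that give the concepts the wrong meaning. They traced these *reasoning shortcuts* (RSs) to four factors: the knowledge, the support of the data, the objective, and the architecture. In their experiments, disentanglement removed all RSs on exhaustive data but failed once combinations were missing. They concluded that a general recipe for avoiding RSs was lacking.

This leaves a basic question. Exhaustive data cannot be collected beyond a handful of concepts. If disentanglement needs nearly all combinations for complicated knowledge, then it fails precisely where systematic generalization matters. *How many combinations does it need?* Later work counts or repairs the RSs of a given data set [4, 5], or gives learning guarantees that in general degrade exponentially with the number of concepts [6, 7].

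We show that the answer is at most three halves of the number of parameters describing how the extractor can confuse concept values, *whatever the knowledge*. For instance, every task on any number of digits, read by one shared network, has a set of 111 combinations that is as good as exhaustive data.

This does not follow from parameter counting. Predictions are polynomials of degree $k$ in the parameters, and each new example may remove just one of exponentially many RSs. Indeed, an almost disentangled architecture with $O(k)$ parameters can require $2^k$ combinations.

**Contributions.** We:

(*i*) Determine, up to a constant factor, the worst-case number of combinations needed to remove every RS that data can remove, non-deterministic RSs included.

(*ii*) Prove that training error on a small set bounds worst-case error on all combinations, with no margin or conditioning assumption on the knowledge.

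(*iii*) Construct such sets for deterministic knowledge with few SAT calls, and determine how reconstruction and the architecture change their size.

(*iv*) Derive a test of concept quality that uses task labels only.

## 2 Disentangled Neuro-Symbolic Predictors

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathrm{TV}$ for total variation distance, and $\|M\|$ for the largest absolute entry of a matrix $M$.

**NeSy predictors.** We use the generative process of [1]. An input $\mathbf X$ is generated from $k$ ground-truth concepts $\mathbf G\in\mathcal G$ and an independent style. The label $Y$ lies in a finite set $\mathcal Y$ and is generated from $\mathbf G$ alone. A predictor combines a concept extractor $p_\theta(\mathbf c\mid\mathbf x)$ with a fixed reasoning layer $u$ encoding the knowledge:
$$p_\theta(y\mid\mathbf x)=\sum_{\mathbf c\in\mathcal G}u(y\mid\mathbf c)\,p_\theta(\mathbf c\mid\mathbf x).$$
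In DeepProbLog [2], as formalized in [1], the distribution $u(\mathbf c):=u(\cdot\mid\mathbf c)$ is uniform on the labels compatible with $\mathbf c$. For us, *every knowledge* means every map $u$ from $\mathcal G$ to distributions on $\mathcal Y$. This includes multi-task learning, where $Y$ is a tuple of labels. The knowledge is *deterministic* if each $u(\mathbf c)$ is a point mass, at a label denoted $\beta(\mathbf c)$.

To model shared networks, we give concept $j$ a *type* $\tau(j)$. Type $\ell$ has $m_\ell\ge2$ values, so $\mathcal G=\prod_j[m_{\tau(j)}]$. We let $m=\max_\ell m_\ell$ and make two assumptions.

- **B1.** The reasoning layer is correct: the law of $Y$ given $\mathbf G=\mathbf g$ is $u(\mathbf g)$.
- **B2.** The extractor is disentangled: $p_\theta(\mathbf c\mid\mathbf g):=\mathbb E_{\mathbf x\mid\mathbf g}\,p_\theta(\mathbf c\mid\mathbf x)$ equals $\prod_jA_{\tau(j)}(g_j,c_j)$ for row-stochastic matrices $A_\ell$.

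**B2** holds when each concept is read from its own part of the input and the parts have independent styles. We drop it in Sections 5.3 and 5.4. We call the tuple $A=(A_\ell)$ a *channel*. It has
$$D=\sum_\ell m_\ell(m_\ell-1)$$
free parameters. Channels with entries in $\{0,1\}$ are the disentangled maps $\alpha:\mathbf g\mapsto\mathbf c$ of [1].

*Without sharing* means that each concept has its own type. Results stated without sharing also apply to a shared network, by treating its copies as separate.

**Example 1.** In `MNIST-Addition` [2], one network reads two digits and $\beta(\mathbf g)=g_1+g_2$. There is one type and $D=90$. This remains so for any other function of any number of digits.

## 3 Reasoning Shortcuts That Data Can Remove

A channel acts on functions $H$ on $\mathcal G$ by $(AH)(\mathbf g)=\sum_{\mathbf c}\prod_jA_{\tau(j)}(g_j,c_j)H(\mathbf c)$. The average prediction on the combination $\mathbf g$ is thus $(Au)(\mathbf g)$, and its *error* is
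$$e_A(\mathbf g)=\mathrm{TV}\big((Au)(\mathbf g),\,u(\mathbf g)\big).$$
For deterministic knowledge, this is the probability of a wrong label. In general, the inequalities of Jensen and Pinsker bound it by the excess log-loss:
$$2e_A(\mathbf g)^2\le\mathrm{KL}\big(u(\mathbf g)\,\|\,(Au)(\mathbf g)\big)\le\mathbb E_{\mathbf x\mid\mathbf g}\,\mathrm{KL}\big(u(\mathbf g)\,\|\,p_\theta(\cdot\mid\mathbf x)\big).\tag{1}$$
The concept-level objective of [1, Lemma 1] minimizes the average of the middle term. Its optima are therefore the channels with zero error on the training support. All of them except the identity are RSs.

**Definition 1.** A channel $A$ *fits* $T\subseteq\mathcal G$ if $e_A=0$ on $T$. The set $T$ is *complete* if every channel that fits $T$ also fits $\mathcal G$.

Any support containing a complete set has the same optima as exhaustive data.

Some RSs survive even then. To describe them, call a *line of type $\ell$* a set $\{(a,\mathbf h):a\in[m_\ell]\}$ obtained by varying one concept $j$ of type $\ell$ while the others are fixed to $\mathbf h$. The *profile matrix* $M_\ell$ has a row for each value $a$ and a column for each such line and each event $E\subseteq\mathcal Y$. Its entries are $u(E\mid a,\mathbf h)$.

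**Definition 2.** A *symmetry* is a tuple $\sigma=(\sigma_\ell)$ of permutations of the values such that $u(\sigma\mathbf g)=u(\mathbf g)$ for all $\mathbf g$. The symmetries form a group $\mathrm{Aut}(u)$. The knowledge is *irredundant* if no row of any $M_\ell$ is a convex combination of the other rows.

For deterministic knowledge, irredundancy just says that any two values of a type give different labels on some line. No labeled data can exclude a symmetry, or the replacement of a redundant value by the corresponding mixture.

**Example 2.** Suppose that three values of one concept give $Y=1$ with probabilities $0$, $\frac12$ and $1$. The middle value is redundant. Replacing it by a coin flip between the other two is an RS, although there is no deterministic RS. As observed in [1], controlling deterministic RSs is not enough for probabilistic knowledge.

## 4 Properties of Complete Sets

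**Small complete sets always exist.** Our first result holds for every knowledge, however complex.

**Theorem 1.** *Every knowledge has a complete set of size at most*
$$N:=D+\Big\lfloor\sum_\ell\log_2(m_\ell!)\Big\rfloor\le\tfrac32D.$$
*If the knowledge is irredundant, the channels that fit a complete set are exactly the symmetries.*

Proofs are in Appendix A. For $k$ binary concepts $N\le3k$, and for one shared digit classifier $N=111$.

The set has two parts. The first consists of lines whose profiles span a maximal volume. A channel that fits them cannot lose volume, which forces it to act as a permutation. The second part excludes all permutations that are not symmetries, using one combination for each halving of the candidates.

**Stability.** Trained models are never exact optima. Moreover, probabilistic knowledge can contain values that are almost redundant and permutations that are almost symmetries, at many scales simultaneously. The next result shows that none of this affects the guarantee.

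**Theorem 2.** *Let $\varepsilon\in(0,1)$ and $n=\lceil D\log_2(9km^2/\varepsilon)\rceil$. Every knowledge has a set $T\subseteq\mathcal G$ of size $O(km^4n^4)$ such that every channel satisfies*
$$\max_{\mathbf g\in\mathcal G}e_A(\mathbf g)\ \le\ 672\,km^4n\,\max_{\mathbf t\in T}e_A(\mathbf t)+2\varepsilon .$$
*The implied constant is absolute.*

Suppose we train with $\mathbf G$ uniform on $T$ and reach excess log-loss $\Delta$. By (1), $\max_Te_A\le\sqrt{|T|\Delta/2}$. An inverse-polynomial excess loss therefore guarantees small error under *every* test distribution of the concepts.

For deterministic knowledge there is a sharper bound, which also controls the concepts themselves.

**Theorem 3.** *Consider deterministic knowledge without sharing, a complete set $T$, and a channel $A$. Let $s=\sum_{\mathbf t\in T}e_A(\mathbf t)$. Then:*

(*i*) *$e_A(\mathbf g)\le s$ for all $\mathbf g\in\mathcal G$.*

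(*ii*) *If the knowledge is irredundant, there is a single symmetry $\sigma$ with $p_\theta(\mathbf C\ne\sigma\mathbf g\mid\mathbf g)\le2s$ for all $\mathbf g\in\mathcal G$.*

To see the statistical consequence, take irredundant knowledge, a finite class $\mathcal F$ of deterministic extractors satisfying **B2**, and $\mathbf G$ uniform on a complete set of size at most $N$. Draw $\lceil(2N/\varepsilon)\ln(|\mathcal F|/\delta)\rceil$ labeled examples. By a union bound, with probability at least $1-\delta$ every extractor consistent with them has $s\le\varepsilon/2$. Up to a symmetry, its entire concept vector is then correct with probability at least $1-\varepsilon$, on every combination.

**Optimality.** Theorems 1 and 3 are tight up to constant factors.

**Proposition 4.** *Let all concepts have $m$ values.*

(*i*) *Without sharing and for $3\mid k$, there is deterministic knowledge whose complete sets all have size at least $D/6$. For this knowledge, every training distribution admits a channel with average error at most $6/D$ and maximal error $1$.*

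(*ii*) *With a single type and $k\ge2$, there is deterministic knowledge whose complete sets all have size at least $D/2$.*

## 5 Analysis of Mitigation and Detection Strategies

We now turn these results into strategies and examine how they interact with the other factors identified in [1]. Table 1 collects the bounds.

**Table 1: Combinations needed to match exhaustive data**, for $k$ concepts with $m$ values. The last two rows concern deterministic maps $\alpha$. Side conditions are given in the statements.

| Extractor | Enough for every knowledge | Needed for some knowledge | Result |
|---|---|---|---|
| Disentangled, separate networks | $\frac32km(m-1)$ | $\frac16km(m-1)$ | Thm. 1, Prop. 4 |
| Disentangled, one shared network | $\frac32m(m-1)$ | $\frac12m(m-1)$ | Thm. 1, Prop. 4 |
| Separate networks with reconstruction | $k(m+\log_2m!)$ | $\frac14km\log_2m$ | Prop. 7 |
| Overlapping fields, largest block $b$ | $\frac32km^{2b}$ | $(m-1)^b$ | Prop. 8 |

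### 5.1 Data-based Mitigation

Any selection bias can be repaired by adding a complete set to the support. The obvious way to find one is to look for a surviving RS $\gamma$, add a combination on which it errs, and repeat. This can take exponentially many rounds (Section 6).

One change suffices. After each addition, toss a fair coin, and on heads *replace the whole set by its image under $\gamma$*.

**Proposition 5.** *Let deterministic knowledge be given as a Boolean circuit. There is a randomized algorithm with a SAT oracle that always returns a complete set and runs in expected time polynomial in $k$, $m$ and the circuit size. In expectation, the set has size at most $\frac32D$ and the number of oracle calls is at most $1+\sum_\ell(m_\ell+\log_2m_\ell!)$.*

No model counting is needed. Some hardness is unavoidable: without sharing, a complete set for a non-constant Boolean $\beta$ must contain a satisfying assignment, since otherwise a constant channel fits it.

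The symmetries that remain can be removed with very little concept supervision. Here, supervising a value $a$ of type $\ell$ means enforcing $A_\ell(a,a)=1$.

**Corollary 6.** *For every irredundant knowledge, labels on at most $\frac32D$ combinations and supervision on at most $\log_2|\mathrm{Aut}(u)|$ values leave the identity as the only optimal channel.*

### 5.2 Objective-based Mitigation

Under the assumptions of [1], a reconstruction penalty forces a deterministic map $\alpha$ to be injective on the training support. This saves a factor of order $m/\log m$ in the worst case.

**Proposition 7.** *Every knowledge has a set $T$ of size at most $\sum_\ell(m_\ell+\log_2m_\ell!)$ such that every deterministic channel that fits $T$ and is injective on $T$ is a symmetry. Without sharing, for $k$ even and all $m_\ell$ equal to a power of two $m$, some deterministic knowledge requires $|T|\ge\frac14km\log_2m$.*

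### 5.3 Architecture-based Mitigation

How much disentanglement is necessary? Give learned concept $j$ a *receptive field* $R_j\subseteq[k]$ containing $j$, and allow all deterministic maps $\alpha$ such that $\alpha_j(\mathbf g)$ depends only on $\mathbf g_{R_j}$. Define completeness relative to these maps. The *blocks* are the connected components of the hypergraph with edges $R_1,\dots,R_k$.

**Proposition 8.** *Let all concepts have $m\ge3$ values, and let $b$ be the size of the largest block. Every knowledge has a complete set of size at most $\frac32km^{2b}$. Some deterministic knowledge has none of size less than $(m-1)^b$.*

For fixed $m\ge 3$, an architecture therefore has polynomial-size complete sets for all knowledge if and only if $b=O(\log k)$. Small fields do not suffice. The chain $R_j=\{j,j+1\}\cap[k]$ with $m=3$ can require $2^k$ combinations.

### 5.4 Detection without Concept Annotations

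Training on a complete set requires control over the combinations in the data. *Checking* a trained extractor does not, because its own predictions can be used to assemble the set.

Suppose that inputs consist of $k$ parts, that part $j$ determines $G_j$, and that we can obtain the label of an input assembled from parts of other inputs. Let $\hat{\mathbf C}$ be the output of *any* extractor, possibly entangled, on *any* input distribution. Assume that each value of each concept is predicted with positive probability. Given a complete set $T$, one round of the *audit* is as follows.

1. For every concept $j$ and value $c$, independently draw an unlabeled input conditioned on $\hat C_j=c$. Call its $j$-th part $x_{j,c}$.
2. For every $\mathbf t\in T$, request the label of $(x_{1,t_1},\dots,x_{k,t_k})$. Reject if it differs from $\beta(\mathbf t)$.

We measure concept quality by the *total imprecision*
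$$\iota=\min_{\sigma\in\mathrm{Aut}(u)}\ \sum_{j,c}\Pr\big(G_j\ne\sigma_j(c)\mid\hat C_j=c\big).$$
The minimizing $\sigma$ satisfies $\Pr(\mathbf G\ne\sigma\hat{\mathbf C})\le\iota$.

**Theorem 9.** *For deterministic irredundant knowledge without sharing, the probability $q$ that one round rejects satisfies*
$$\tfrac14\min(1,\iota)\le q\le\iota .$$

Hence $O(km^2\varepsilon^{-1}\log(1/\delta))$ task labels expose any given extractor with $\iota>\varepsilon$, with probability at least $1-\delta$. Correct extractors are never rejected. RSs are generally regarded as hard to detect without concept supervision [8]. In this setting, symmetries are the only ones that escape detection.

## 6 Case Studies

We illustrate the results with cases that can be solved by hand.

**Q1: Designed data can be exponentially better than unbiased data.** A vehicle must stop if any of $k$ hazards is present, so $\beta(\mathbf g)=g_1\vee\dots\vee g_k$. Under the uniform distribution, an extractor that always reports a hazard has label error $2^{-k}$. Yet $\mathbf 0$ and the $k$ unit vectors form a complete set. Fitting $\mathbf 0$ forces $A_j(0,0)=1$ for all $j$, and the $j$-th unit vector then forces $A_j(1,1)=1$.

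This task also explains the coin in Section 5.1. For $\mathbf z\ne\mathbf 0$, the flip $\mathbf g\mapsto\mathbf g\oplus\mathbf z$ errs exactly on $\mathbf 0$ and $\mathbf z$. A solver that keeps returning the counterexample $\mathbf z$ removes one flip per round. Applying the flip to the set turns $\mathbf z$ into $\mathbf 0$, which removes them all.

**Q2: Selection bias can be cheap to repair.** The `MNIST-EvenOdd` task of [1] contains the sums of the pairs $(0,6),(2,8),(4,6),(4,8)$ and $(1,5),(3,7),(1,9),(3,9)$. With a shared network, its deterministic optima have the form
$$\alpha(0,6,4,8,2)=(s,\,6-s,\,4+s,\,8-s,\,2+s),\qquad\alpha(1,5,9,3,7)=(1+t,\,5-t,\,9-t,\,3+t,\,7-t),$$
with $s,t\ge0$. Adding the single pair $(0,1)$ forces $s+t=0$. This also excludes non-deterministic RSs, because selecting one positive entry in each row of a fitting channel gives a fitting map. Theorem 1 shows that no knowledge about digits ever needs more than 111 additions.

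**Q3: The likelihood and the availability of combinations both matter.** Consider knowledge on $k$ bits that always allows $y=0$, and allows $y=1$ unless $\mathbf g=\mathbf 0$. Let labels be uniform among those allowed. With the likelihood, $3k$ combinations suffice. An objective that only checks consistency, like the penalty in the Semantic Loss [3], needs $2^k-1$ to match exhaustive data: the flip by $\mathbf z$ is inconsistent only with the example $(\mathbf z,1)$. Similarly, if $\mathbf 0$ can never be observed in Q1, then matching the remaining data requires all $2^k-1$ other combinations.

## 7 Related Work

**Reasoning shortcuts.** Our setting and question come from [1], and [8] surveys subsequent work. Bortolotti et al. count the RSs of a given task [4] and extend the analysis to learned inference layers [9]. Takemura et al. [5] classify the complexity of detecting, counting and repairing RSs. Their bound on the rounds of greedy repair is the number of RSs, and their disambiguating queries reveal concept values. Xu [10] studies the componentwise and typed symmetry groups that appear in Definition 2. To our knowledge, no earlier result bounds the necessary support polynomially for all knowledge.

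**Learnability.** Wang et al. [6] give distribution-free bounds under unambiguity conditions. Their general bound carries a factor $m^{2k-2}/\varepsilon^k$, with a faster rate under a stronger condition. He and Li [7] characterize learnability by uniqueness of the solution to a constraint problem. Their bound scales with the inverse probability of the rarest combination, which is at least $m^k$ under full support. These works take the distribution as given. We show that choosing it removes the exponential dependence.

**Compositional generalization.** Wiedemer et al. [11] prove generalization to unseen combinations for a known differentiable composition. They assume a rank condition on the support and that the components are correct at an initial point. Our discrete results need neither assumption and bound the size of the support.

**Teaching and experimental design.** Complete sets are teaching sets in the sense of Goldman and Kearns [12]. Every finite class has some member with a teaching set of logarithmic size (see [13]). Lemma 11 is this known halving argument applied to a group orbit, where all members are equally easy to teach. The coin in Proposition 5 is related in spirit to learning from random counterexamples [14].

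Theorems 2 and 3 are nonlinear analogues of the Kiefer–Wolfowitz theorem on optimal designs [15]. We use maximal volume as in cross approximation [16] and barycentric spanners [17], and a tree resembling Littlestone's mistake trees [18]. The main new steps handle the fact that channels form a continuum of mostly non-invertible maps. They are the reduction to a finite group (Lemma 10) and its substitute under noise (Lemmas 12 and 13).

## 8 Conclusion

For disentangled predictors, one recipe works for every knowledge. About as many combinations as the channel has parameters remove every RS that data can remove. Polynomially many make training error a guarantee of systematic generalization. For deterministic irredundant knowledge, the same sets test concept quality through labels alone.

Our results require a correct reasoning layer and access to the chosen combinations. They describe optima and near-optima, and do not show that training finds them. The audit certifies concepts but does not learn them. In Q1, a learner with no initial information about which parts show which values needs exponentially many label queries to find $\mathbf 0$. The set in Theorem 2 is not constructed efficiently, and we do not know whether its dependence on $\varepsilon$ can be removed.

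**Broader impact.** This work is theoretical. Its guarantees cover new combinations of concepts and do not cover changes in how the concepts look.

## References

[1] E. Marconato, S. Teso, A. Vergari, A. Passerini. Not all neuro-symbolic concepts are created equal: Analysis and mitigation of reasoning shortcuts. *NeurIPS*, 2023.

[2] R. Manhaeve, S. Dumančić, A. Kimmig, T. Demeester, L. De Raedt. DeepProbLog: Neural probabilistic logic programming. *NeurIPS*, 2018.

[3] J. Xu, Z. Zhang, T. Friedman, Y. Liang, G. Van den Broeck. A semantic loss function for deep learning with symbolic knowledge. *ICML*, 2018.

[4] S. Bortolotti et al. A neuro-symbolic benchmark suite for concept quality and reasoning shortcuts. *NeurIPS*, 2024.

[5] A. Takemura, K. Inoue, M. Nishino. Constraint-based analysis of reasoning shortcuts in neurosymbolic learning. arXiv:2604.23377, 2026.

[6] K. Wang, E. Tsamoura, D. Roth. On learning latent models with multi-instance weak supervision. *NeurIPS*, 2023.

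[7] H.-Y. He, M. Li. A learnability analysis on neuro-symbolic learning. arXiv:2503.16797, 2025.

[8] E. Marconato et al. Symbol grounding in neuro-symbolic AI: A gentle introduction to reasoning shortcuts. arXiv:2510.14538, 2025.

[9] S. Bortolotti, E. Marconato, P. Morettin, A. Passerini, S. Teso. Shortcuts and identifiability in concept-based models from a neuro-symbolic lens. arXiv:2502.11245, 2025.

[10] X. Xu. Reasoning shortcuts and value symmetries: What symmetry permits, architecture realizes, and optimization selects. arXiv:2608.10420, 2026.

[11] T. Wiedemer, P. Mayilvahanan, M. Bethge, W. Brendel. Compositional generalization from first principles. *NeurIPS*, 2023.

[12] S. Goldman, M. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences* 50, 1995.

[13] T. Doliwa, G. Fan, H. U. Simon, S. Zilles. Recursive teaching dimension, VC-dimension and sample compression. *JMLR* 15, 2014.

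[14] D. Angluin, T. Dohrn. The power of random counterexamples. *ALT*, 2017.

[15] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12, 1960.

[16] S. Goreinov, E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics* 280, 2001.

[17] B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. *STOC*, 2004.

[18] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2, 1988.

## A Proofs

We repeatedly use the following identity. Fix a line of type $\ell$ and an event $E$. Applying the channel first to the $k-1$ fixed concepts mixes parallel lines, and so
$$\big((Au)(E\mid a,\mathbf h)\big)_{a\in[m_\ell]}=A_\ell w\quad\text{for some convex combination }w\text{ of columns of }M_\ell.\tag{2}$$

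### A.1 Proof of Theorem 1: Existence of Small Complete Sets

**Proof plan.** We first force the channel to permute the extreme values. We then force the permutation to preserve $u$, and finally extend to all values by linearity.

Let $U_\ell\subseteq\mathbb R^{m_\ell}$ be the column space of $M_\ell$. It contains the all-ones vector $\mathbf 1$, given by $E=\mathcal Y$. Each value $a$ defines a functional $\mathrm{ev}_a:v\mapsto v(a)$ on $U_\ell$. Let $\Pi_\ell\subseteq U_\ell^*$ be the convex hull of these functionals, and let $V_\ell\subseteq[m_\ell]$ contain exactly one value for each vertex of $\Pi_\ell$. Irredundancy means that $V_\ell=[m_\ell]$ for all $\ell$.

**Lemma 10.** *There is a set $T_1$ of size at most $D$ with the following property. If $A$ fits $T_1$, then for every $\ell$ we have $A_\ell U_\ell=U_\ell$, and there is a permutation $\pi_\ell$ of $V_\ell$ with*
$$(A_\ell v)(a)=v(\pi_\ell(a))\qquad\text{for all }v\in U_\ell,\ a\in V_\ell .$$
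*If the knowledge is irredundant, $A_\ell$ is the permutation matrix of $\pi_\ell$.*

*Proof.* Fix a type and drop the subscript. Let $\dim U=r+1$, and compute determinants in a fixed basis of $U$. Choose columns $v_1,\dots,v_r$ of $M$ maximizing $|\det(\mathbf 1,v_1,\dots,v_r)|$. The maximum is positive because the columns span $U$. Put the corresponding lines in $T_1$. They contain at most $m_\ell(m_\ell-1)$ combinations.

Suppose that the channel fits these lines. By (2), $Aw_i=v_i$ for convex combinations $w_i$ of columns. Also $A\mathbf 1=\mathbf 1$. Thus $AU\supseteq U$, and $AU=U$ by dimension. Multilinearity and maximality give
$$|\det(\mathbf 1,w_1,\dots,w_r)|\le|\det(\mathbf 1,v_1,\dots,v_r)|,$$
so $|\det(A|_U)|\ge1$.

The adjoint $A^*$ of $A|_U$ satisfies $A^*\mathrm{ev}_a=\sum_bA(a,b)\,\mathrm{ev}_b\in\Pi$. It therefore maps the polytope $\mathrm{conv}(\{0\}\cup\Pi)$ into itself. This polytope has positive volume because the $\mathrm{ev}_a$ span $U^*$. Since $A^*$ does not decrease volume, it maps the polytope onto itself.

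The map $A^*$ also preserves the value $\varphi(\mathbf 1)$ of each functional $\varphi$, and $\Pi$ is the slice $\varphi(\mathbf 1)=1$ of the polytope. Hence $A^*$ is a linear bijection with $A^*\Pi=\Pi$, so it permutes the vertices of $\Pi$. This gives $\pi$.

In the irredundant case the $\mathrm{ev}_b$ are distinct vertices, so $\mathrm{ev}_{\pi(a)}=\sum_bA(a,b)\,\mathrm{ev}_b$ forces $A(a,\pi(a))=1$. ∎

**Lemma 11.** *Let a finite group $\Gamma$ act on a set $\Omega$, and let $u$ be any function on $\Omega$. There is a set $T_2\subseteq\Omega$ of size at most $\log_2|\Gamma|$ such that, for every $\gamma\in\Gamma$, if $u\circ\gamma=u$ on $T_2$ then $u\circ\gamma=u$ on $\Omega$.*

*Proof.* Let $\mathcal S(T)=\{\gamma:u\circ\gamma=u\text{ on }T\}$. If $T$ lacks the required property, choose $\gamma\in\mathcal S(T)$ and $\mathbf g$ with $u(\gamma\mathbf g)\ne u(\mathbf g)$. Put $T'=T\cup\{\mathbf g\}$ and $T''=\gamma T'$.

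Clearly $\mathcal S(T')\subseteq\mathcal S(T)$. For $\phi\in\mathcal S(T'')$, we have $u(\phi\gamma\mathbf t)=u(\gamma\mathbf t)=u(\mathbf t)$ for all $\mathbf t\in T$, whereas $u(\phi\gamma\mathbf g)=u(\gamma\mathbf g)\ne u(\mathbf g)$. So $\phi\mapsto\phi\gamma$ injects $\mathcal S(T'')$ into $\mathcal S(T)\setminus\mathcal S(T')$, and
$$|\mathcal S(T')|+|\mathcal S(T'')|\le|\mathcal S(T)|.\tag{3}$$
Start from $T=\emptyset$, and repeatedly pass to whichever of $T'$ and $T''$ has the smaller $\mathcal S$. Each step increases $|T|$ by one and at least halves $|\mathcal S(T)|$. Since $\mathcal S(T)$ always contains the identity, there are at most $\log_2|\Gamma|$ steps. ∎

*Proof of Theorem 1.* Apply Lemma 11 to $\Omega=\prod_jV_{\tau(j)}$ and $\Gamma=\prod_\ell\mathrm{Sym}(V_\ell)$, and let $T=T_1\cup T_2$. Then $|T|\le N$. Since $\log_2i\le i-1$, we have $\log_2m_\ell!\le m_\ell(m_\ell-1)/2$, and so $N\le\frac32D$.

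Let $A$ fit $T$, and consider the space of functions $\mathcal U=\bigotimes_jU_{\tau(j)}$ on $\mathcal G$. For each event $E$, the function $u_E=u(E\mid\cdot)$ belongs to $\mathcal U$, because its restriction to every line lies in the corresponding $U_\ell$.

By Lemma 10, $A$ preserves $\mathcal U$, and $(AH)(\mathbf g)=H(\pi\mathbf g)$ for all $H\in\mathcal U$ and $\mathbf g\in\Omega$. Indeed, this holds for product functions and extends linearly. Since $A$ fits $T_2$, we have $u\circ\pi=u$ on $T_2$, and hence on $\Omega$. So $Au_E-u_E$ is an element of $\mathcal U$ that vanishes on $\Omega$.

Every $\mathrm{ev}_a$ is a convex combination of vertices, so restriction from $U_\ell$ to $\mathbb R^{V_\ell}$ is injective. A tensor product of injective maps is injective. Therefore $Au_E=u_E$ on all of $\mathcal G$, and $T$ is complete.

Finally, a channel that fits any complete set fits $\mathcal G\supseteq T_1$. In the irredundant case it consists of permutations by Lemma 10, so it is a symmetry. Conversely, every symmetry fits $\mathcal G$. ∎

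### A.2 Proof of Theorem 2: Stability for Arbitrary Knowledge

**Proof plan.** Inequality (3) relies on cancellation in a group, which channels lack. We proceed in three steps.

1. We show that channels that nearly fit a few lines can be approximately cancelled from products.
2. If no small test set exists, we use this to build more well-separated products of channels than the parameter space can hold.
3. The tests so obtained are product distributions. We replace them by sampled combinations.

**Step 1: Approximate cancellation.** Write $M_J$ for the columns of $M$ indexed by $J$.

**Lemma 12.** *Let $m\ge2$, and let $M$ have at most $m$ rows and entries in $[0,1]$. Let $\lambda>0$ and $\eta=\lambda/(2m^3)$. There is a set $J$ of at most $m$ columns with the following property. Say that a square row-stochastic matrix $B$* passes *if $\|BMR-M_J\|\le\eta$ for some column-stochastic $R$. If $P$, $B$ and $B'$ pass, then*
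$$\|(B-B')M\|\le2m\,\|P(B-B')M\|+21m\lambda .$$

*Proof.* Among all square submatrices of $M$, including the empty one with determinant $1$, choose $H=M_{I,J}$, of order $r$, to maximize $\Phi=|\det H|/\lambda^r$. If $r=0$, all entries of $M$ are at most $\lambda$, and the conclusion is immediate. Assume $r\ge1$.

Call $QMR$ a *mixture* if $Q$ is row-stochastic and $R$ is column-stochastic, of any compatible sizes. Submatrices of mixtures are mixtures. By multilinearity in rows and columns, every $i\times i$ mixture has determinant at most $\Phi\lambda^i$ in absolute value.

The cofactor formula gives $\|H^{-1}\|\le1/\lambda$. Suppose $\|H'-H\|\le\eta$. The eigenvalues of $H^{-1}(H'-H)$ then have modulus at most $r^2\eta/\lambda\le1/(2m)$. Consequently
$$|\det H'|\ge\big(1-\tfrac1{2m}\big)^r|\det H|\ge\tfrac12\Phi\lambda^r.$$
If such an $H'$ is a submatrix $Z_{I',J'}$ of a mixture $Z$, then
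$$\|H'^{-1}Z_{I',\cdot}\|\le2,\qquad\|Z_{\cdot,J'}H'^{-1}\|\le2,\qquad\|Z-Z_{\cdot,J'}H'^{-1}Z_{I',\cdot}\|\le2\lambda.\tag{4}$$
Indeed, by Cramer's rule each entry of the first two matrices is the determinant of an $r\times r$ mixture divided by $\det H'$. By the Schur complement formula, each entry of the third is the determinant of an $(r+1)\times(r+1)$ mixture divided by $\det H'$.

Let $R$ witness that $B$ passes. Apply (4) to $Z=[\,BM\ \ BMR\,]$, with rows $I$ and the last $r$ columns. This gives a matrix $\Xi$ with $\|\Xi\|\le2$ and $\|BM-BMR\,\Xi\|\le2\lambda$. Hence $\|BM-M_J\Xi\|\le2\lambda+2r\eta\le\frac52\lambda$. Doing the same for $B'$ and subtracting yields
$$(B-B')M=M_J\Xi_0+F_0,\qquad\|\Xi_0\|\le4,\quad\|F_0\|\le5\lambda.\tag{5}$$

Next let $R$ witness that $P$ passes. Apply (4) to
$$Z=\begin{bmatrix}M&MR\\PM&PMR\end{bmatrix},$$
with rows $I$ of the lower block and the last $r$ columns. The upper left block gives
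$$M=\Xi_1(PM)_{I,\cdot}+F_1,\qquad\|\Xi_1\|\le2,\quad\|F_1\|\le2\lambda.\tag{6}$$
By (6), $\|M_J\Xi_0\|\le2r\|PM_J\Xi_0\|+8r\lambda$. By (5), $\|PM_J\Xi_0\|\le\|P(B-B')M\|+5\lambda$. Using (5) once more,
$$\|(B-B')M\|\le2r\|P(B-B')M\|+(18r+5)\lambda .$$
The claim follows because $r\le m$ and $5\le3m$. ∎

**Step 2: Tests at one scale.** A *soft point* is a tuple $\mu=(\mu_1,\dots,\mu_k)$ of probability row vectors, viewed as a product distribution on $\mathcal G$. Combinations are special soft points. Put
$$u(\mu)=\mathbb E_{\mathbf g\sim\mu}u(\mathbf g),\qquad\mu A=(\mu_jA_{\tau(j)})_j,\qquad e_A(\mu)=\mathrm{TV}\big(u(\mu A),u(\mu)\big).$$
This extends $e_A$, and convexity gives $e_A(\mu)\le\mathbb E_{\mathbf g\sim\mu}e_A(\mathbf g)$. Channels are multiplied type by type. Let $\kappa=168km^4n$.

**Lemma 13.** *For each $\rho\in[\varepsilon,1]$ there is a set of at most $3Dn$ soft points such that every channel with error at most $\rho/\kappa$ on these points has error at most $\rho$ on $\mathcal G$.*

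*Proof.* Put $\lambda=\rho/(84km)$ and $\eta=\lambda/(2m^3)$, so that $\rho/\kappa=\eta/n$. Apply Lemma 12 to each $M_\ell$, and let $T_*$ be the union of the lines of the selected columns. Then $|T_*|\le\sum_\ell m_\ell^2\le2D$. By (2), if a channel has error at most $\eta$ on $T_*$, then all its matrices pass.

Suppose that the lemma fails. We define sets of soft points $T_v\supseteq T_*$ for binary words $v$ of length at most $n$. The empty word gets $T_*$. For $|v|<n$ we will have $|T_v|\le2D+|v|(2D+1)\le3Dn$. So there are a channel $A^v$ and a combination $\mathbf g_v$ such that
$$e_{A^v}\le\eta/n\ \text{ on }T_v,\qquad e_{A^v}(\mathbf g_v)>\rho .$$
Define
$$T_{v0}=T_v\cup\{\mathbf g_v\},\qquad T_{v1}=T_*\cup\{\mu A^v:\mu\in T_{v0}\}.$$
Each has at most $2D+1$ more points than $T_v$, as required.

Fix $w\in\{0,1\}^n$, and write $w_{\le i}$ for its prefix of length $i$. Let $W_i$ be the identity channel if $w_i=0$, and $A^{w_{\le i-1}}$ if $w_i=1$. The map $\mu\mapsto\mu W_i$ sends $T_{w_{\le i-1}}$ into $T_{w_{\le i}}$, and changes $u(\mu)$ by at most $\eta/n$ on that set. By the triangle inequality, for $0\le i\le i'\le n$,
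$$W_{i+1}\cdots W_{i'}\ \text{ has error at most }\eta\text{ on }T_{w_{\le i}}.\tag{7}$$
In particular, all matrices of all these products pass.

We claim that distinct words give well-separated products $W_1\cdots W_n$. Let $w$ and $w'$ first differ at position $i$, with $w_i=0$, $w'_i=1$ and common prefix $v$. Write their products as $PB$ and $PB'$, where $P$ collects the first $i-1$ factors.

Since $\mathbf g_v\in T_{v0}$, (7) shows that $u(\mathbf g_vB)$ is within $\eta$ of $u(\mathbf g_v)$. Since $\mathbf g_vA^v\in T_{v1}$, it also shows that $u(\mathbf g_vB')$ is within $\eta$ of $u(\mathbf g_vA^v)$. Therefore
$$\mathrm{TV}\big(u(\mathbf g_vB),u(\mathbf g_vB')\big)>\rho-2\eta\ge\rho/2.$$

Change $\mathbf g_vB$ into $\mathbf g_vB'$ one coordinate at a time. At a coordinate of type $\ell$, the probability of any event changes by a convex combination of entries of $(B'_\ell-B_\ell)M_\ell$. So $\|(B_\ell-B'_\ell)M_\ell\|>\rho/(2k)$ for some $\ell$. As $21m\lambda=\rho/(4k)$, Lemma 12 gives
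$$\|(P_\ell B_\ell-P_\ell B'_\ell)M_\ell\|>\rho/(8km).$$

Take as free parameters of a channel the first $m_\ell-1$ entries of each row. The rows of $P_\ell B_\ell-P_\ell B'_\ell$ sum to zero, and $M_\ell$ has entries in $[0,1]$. Hence $PB$ and $PB'$ differ by more than $\rho/(8km^2)$ in some free parameter.

We have found $2^n$ points of $[0,1]^D$ with this pairwise separation in the maximum norm. Thus
$$2^n\le(1+8km^2/\rho)^D<(9km^2/\varepsilon)^D\le2^n,$$
a contradiction. ∎

**Step 3: From soft points to combinations.** Apply Lemma 13 at every scale $\rho=2^i\varepsilon<1$ with $i\ge0$. There are at most $n/D$ scales, and hence at most $3n^2$ soft points in total.

Consider a channel with $e^*:=\max_{\mathcal G}e_A>\varepsilon$, and choose the scale with $\rho<e^*\le2\rho$. One of our soft points $\mu$ satisfies $\mathbb E_{\mathbf g\sim\mu}e_A(\mathbf g)>\rho/\kappa\ge e^*/(2\kappa)$. Since $e_A\le e^*$,
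$$\Pr_{\mathbf g\sim\mu}\big(e_A(\mathbf g)\ge e^*/(4\kappa)\big)\ge1/(4\kappa).\tag{8}$$

Let $\nu=\lceil8\kappa km/\varepsilon\rceil$. At most $(\nu+1)^D$ channels have all entries in $\frac1\nu\mathbb Z$. Form $T$ by drawing $\lfloor4\kappa D\ln(\nu+1)\rfloor+1$ independent combinations from each soft point. By (8) and a union bound, with positive probability every such channel $A'$ satisfies
$$\max_{\mathcal G}e_{A'}\le4\kappa\max_Te_{A'}+\varepsilon .$$
Fix a set $T$ for which this holds.

Given any channel $A$, obtain $A'$ by rounding its free parameters down to multiples of $1/\nu$. Each row moves by at most $m/\nu$ in total variation, so $|e_A-e_{A'}|\le km/\nu\le\varepsilon/(8\kappa)$ everywhere. It follows that $\max_{\mathcal G}e_A\le4\kappa\max_Te_A+2\varepsilon$, and $4\kappa=672km^4n$.

Finally, $D\le km^2$ implies $\ln(\nu+1)=O(\log(9km^2/\varepsilon))$. So $D\ln(\nu+1)=O(n)$ and $|T|=O(\kappa n^3)=O(km^4n^4)$. ∎

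### A.3 Proof of Theorem 3: Stability for Deterministic Knowledge

**Lemma 14.** *Let $Z$ be a finitely supported random vector with independent coordinates. Let $\mathcal S$ be a nonempty finite set in which no two vectors differ in exactly one coordinate. Then*
$$\max_{z\in\mathcal S}\Pr(Z=z)\ge1-2\Pr(Z\notin\mathcal S).$$

*Proof.* Let $Z'$ be an independent copy of $Z$. If $Z\ne Z'$, exchange their entries at the first coordinate where they differ, and otherwise do nothing. This is a probability-preserving involution on pairs, so the new first vector $Z''$ has the law of $Z$. Hence $Z$ and $Z''$ both lie in $\mathcal S$ with probability at least $1-2\Pr(Z\notin\mathcal S)$.

If $Z\ne Z'$, then $Z$ and $Z''$ differ in exactly one coordinate. So they can both lie in $\mathcal S$ only if $Z=Z'\in\mathcal S$. This event has probability $\sum_{z\in\mathcal S}\Pr(Z=z)^2\le\max_{z\in\mathcal S}\Pr(Z=z)$. ∎

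**Point (*i*).** Draw $\alpha_j(a)\sim A_j(a,\cdot)$ independently for all $j$ and $a$. Then $\alpha(\mathbf g)$ has law $p_\theta(\cdot\mid\mathbf g)$, so $e_A(\mathbf g)=\Pr\big(\beta(\alpha(\mathbf g))\ne\beta(\mathbf g)\big)$. By completeness, if $\alpha$ errs anywhere then it errs on $T$. This has probability at most $s$.

**Point (*ii*).** By Theorem 1, $\alpha$ is a symmetry with probability at least $1-s$. Distinct tuples of permutations differ in at least two entries. Lemma 14 therefore gives a symmetry $\sigma$ with $\Pr(\alpha=\sigma)\ge1-2s$. ∎

### A.4 Proof of Proposition 4: Lower Bounds

All our lower bounds exhibit maps whose error sets are nonempty and pairwise disjoint. A complete set must meet each of these sets.

**Point (*i*).** Let $k=3h$. Use the last $h$ concepts to select an index $i\in[h]$ through any surjection $[m]^h\to[h]$. Let the label indicate whether $g_{2i-1}=g_{2i}$.

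For each $i$ and each pair $a<b$, take the map that replaces $b$ by $a$ in concepts $2i-1$ and $2i$ and changes nothing else. It errs exactly when $i$ is selected and $\{g_{2i-1},g_{2i}\}=\{a,b\}$. This gives $h\binom m2=D/6$ disjoint error sets. Any distribution gives one of them mass at most $6/D$.

**Point (*ii*).** Let the label indicate whether $g_1=g_2$, and apply the same replacements to the single type. This gives $\binom m2=D/2$ disjoint error sets. ∎

### A.5 Proofs of Proposition 5 and Corollary 6: Construction and Supervision

**Separating values.** For each type, maintain a partition of its values, initially with one cell. Ask the oracle for a line on which two values in the same cell have different labels. Add that line, and split the cells according to the labels along it. Stop when there is no such line.

This takes at most $m_\ell$ calls and $m_\ell-1$ lines per type, and hence at most $D$ combinations overall. Afterwards $\beta(\mathbf g)$ depends only on the cells of the $g_j$.

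Suppose that $A$ fits these lines. Let $a,b$ lie in different cells, with $A_\ell(a,a')>0$ and $A_\ell(b,b')>0$. Take a chosen line separating $a$ from $b$, with fixed values $\mathbf h$, and any possible output $\mathbf h'$ of the channel on $\mathbf h$. Then
$$\beta(a',\mathbf h')=\beta(a,\mathbf h)\ne\beta(b,\mathbf h)=\beta(b',\mathbf h'),$$
so $a'$ and $b'$ lie in different cells. The sets of cells reachable from distinct cells are thus disjoint and nonempty. Each must be a singleton, so $A_\ell$ induces a permutation of the cells.

**Excluding permutations.** Run the procedure of Lemma 11 on the grid of cells, representing each cell by a fixed value, and choose between $T'$ and $T''$ by a fair coin. One oracle call finds $(\gamma,\mathbf g)$ or shows that none exists. In the latter case, the current set together with the lines is complete.

By (3) and the AM–GM inequality,
$$\tfrac12\log_2|\mathcal S(T')|+\tfrac12\log_2|\mathcal S(T'')|\le\log_2|\mathcal S(T)|-1.$$
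The nonnegative quantity $\log_2|\mathcal S(T)|$ therefore drops by at least one per round in conditional expectation. The expected number of rounds is at most $\sum_\ell\log_2m_\ell!\le D/2$, and each round increases the size of the set by one. This proves Proposition 5. ∎

**Supervision.** By Theorem 1, only symmetries fit a complete set. Those that fix all supervised values form a subgroup. While it is nontrivial, supervise a value moved by one of its elements. This leaves a proper subgroup, of at most half the size. Corollary 6 follows. ∎

### A.6 Proof of Proposition 7: Reconstruction

For the upper bound, take one line of each type. A deterministic channel that is injective on these lines consists of permutations. Add the set given by Lemma 11 for $\prod_\ell\mathrm{Sym}([m_\ell])$ acting on $\mathcal G$.

For the lower bound, let $k=2h$ and $m=2^d$, and view values as $d$-bit strings. Use the last $h$ concepts to select a pair $(j,i)\in[h]\times[d]$ through a surjection, which exists because $2^{dh}\ge dh$. Let the label be bit $i$ of $g_j$.

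Take two values $a,b$ that differ only in bit $i$, and transpose them in concept $j$. This map is injective on $\mathcal G$. It errs exactly when $(j,i)$ is selected and $g_j\in\{a,b\}$. There are $hdm/2=\frac14km\log_2m$ such disjoint error sets. ∎

### A.7 Proof of Proposition 8: Receptive Fields

For the upper bound, regard each block as one concept with at most $m^b$ values. Every allowed map is then a channel without sharing, and Theorem 1 applies with $D\le km^{2b}$.

For the lower bound, let $\mathcal B$ be a largest block. Let $\beta(\mathbf g)=1$ if $g_j=m$ for all $j\in\mathcal B$, and $\beta(\mathbf g)=0$ otherwise. For $\mathbf z\in[m-1]^{\mathcal B}$ and $j\in\mathcal B$, define
$$\alpha^{\mathbf z}_j(\mathbf g)=\begin{cases}m&\text{if }\mathbf g_{R_j}=(m,\dots,m)\text{ or }\mathbf g_{R_j}=\mathbf z_{R_j},\\1&\text{otherwise.}\end{cases}$$
Outside $\mathcal B$, let $\alpha^{\mathbf z}$ be the identity.

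The predicted label is $1$ exactly when every field in $\mathcal B$ matches one of the two patterns. The patterns differ in every coordinate, so intersecting fields must match the same one. By connectivity, all the fields then match the same pattern. Thus $\alpha^{\mathbf z}$ errs exactly when $\mathbf g_{\mathcal B}=\mathbf z$. This gives $(m-1)^b$ disjoint error sets. ∎

### A.8 Proof of Theorem 9: The Audit

Let $\gamma_j(c)$ be the true concept value of $x_{j,c}$. These random variables are independent by construction, whatever the extractor. The input assembled for $\mathbf t$ has label $\beta(\gamma(\mathbf t))$. So the round accepts exactly when the deterministic channel $\gamma$ fits $T$. By Theorem 1, this happens exactly when $\gamma$ is a symmetry.

For every symmetry $\sigma$, a union bound gives $q\le\Pr(\gamma\ne\sigma)\le\sum_{j,c}\Pr(\gamma_j(c)\ne\sigma_j(c))$. Minimizing over $\sigma$ yields $q\le\iota$.

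Conversely, Lemma 14 gives a symmetry $\sigma$ with
$$1-2q\le\Pr(\gamma=\sigma)=\prod_{j,c}\big(1-\Pr(\gamma_j(c)\ne\sigma_j(c))\big)\le e^{-\iota}\le1-\tfrac12\min(1,\iota).$$
Hence $q\ge\frac14\min(1,\iota)$. ∎
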